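\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asm}{Assumption}[section]
\allowdisplaybreaks

\title{Meta-strategies for Learning Arbitrary Priors\\ with Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The guarantees of exponentially weighted aggregation (EWA) depend on its prior. We consider online meta-learning with $T$ adversarial tasks of $n$ rounds on a convex body of $\mathbb{R}^d$, and we compete with the regret bound of the best prior among \emph{all} probability distributions. For exp-concave losses, we prove that the minimax meta-regret is of order $\binom{n+d}{d}\log T$ for large $T$, on every convex body. This rate is reached in time polynomial in $T$ and $\binom{n+d}{d}$. For Lipschitz losses, a second strategy runs in time polynomial in $(n,d,T)$ and has a dimension-free meta-regret. Both strategies learn moments instead of a distribution. The usual approach, which minimizes the regret bound of EWA over the prior, cannot give such results: its optimal rate is $T^{d/(2d+3)}$ up to a logarithm, and it is NP-hard already for $n=2$. We also determine how many tasks are needed to learn the prior, and we learn the prior and the learning rate together for bounded convex losses.
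\end{abstract}

\section{Introduction}

When a learner faces a long sequence of small tasks, most of what it can know about a new task comes from the previous ones. In Bayesian methods, and in generalizations such as exponentially weighted aggregation (EWA), this knowledge is carried by the prior. The good predictors of the different tasks may form clusters, or lie near a curve, or have some other structure that nobody anticipated. One would therefore like to learn the prior without deciding its shape in advance.

We study this question in \emph{online meta-learning}: there are $T$ tasks, each made of $n$ rounds, and nothing is assumed about the way the data are generated. Meunier and Alquier~\cite{MA} proposed to tune the within-task strategy by minimizing its regret bound from task to task, and they used this principle to learn the prior of EWA on a finite set. They left the continuous case open, and ended their paper by calling for a general and efficient method to learn priors. There are two obstacles. Within a parametric family of priors, the Kullback--Leibler divergence need not be convex in the parameter. Over all priors, the problem is convex but infinite-dimensional.

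In this paper we solve the continuous case for exp-concave losses, and we extend the method to bounded convex losses. The idea is to replace the likelihood of each observation by an affine upper bound. The likelihood of a task then becomes a polynomial of degree $n$, and a prior matters only through its $N=\binom{n+d}{d}$ moments of order at most $n$. We learn a vector of moments, and we never check that it comes from a distribution. For $1$-exp-concave losses, the results are as follows.
\begin{itemize}
\item On every convex body, the minimax meta-regret with respect to all priors lies between $\frac{N-1}{2}\log T-O(1)$ and $(N-1)\log T+O(1)$. The upper bound needs no smoothness or Lipschitz condition, and is reached in time polynomial in $N$ and $T$ (Theorem~\ref{thm:main}).
\item Minimizing the regret bound of EWA over the prior is a much harder problem. For Lipschitz losses its minimax rate is $T^{d/(2d+3)}$ up to a logarithm, and it is NP-hard with two rounds per task (Theorems~\ref{thm:proper} and~\ref{thm:np}).
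\item The number of tasks needed to learn the prior is the exponential of the minimax regret of a single task, up to a factor of order $d\log(nT)$ (Theorem~\ref{thm:threshold}).
\end{itemize}
On a simplex, our strategy competes with the regret bounds of all online algorithms at once (Theorem~\ref{thm:all}). For bounded convex losses, it learns the prior and the learning rate simultaneously (Theorem~\ref{thm:rate}).

\subsection{Related works}

Regret bounds for lifelong learning were obtained in~\cite{AMP} by running EWA at the level of the tasks. Efficient strategies followed for the initialization and the step size of gradient methods~\cite{KBT,DSCP,DSP,MA}. For a prior on $M$ predictors, the meta-level cost in~\cite{MA} is of order $M\sqrt{T}$. On a continuous set, the closest work is~\cite{BKST}, which learns the prior by minimizing a regret bound on a discretization. It allows non-convex losses, and its meta-level cost is a power of $T$. In the batch setting, \cite{RAC} obtains fast rates in $T$ for finite and parametric families of priors, when the tasks are i.i.d. To our knowledge, no logarithmic bound was known with respect to all priors on a continuous set.

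Priors with few atoms are related to prediction with long-term memory~\cite{BW,HPT}. For Lipschitz exp-concave losses, a discretization gives a cost of order $md$, up to logarithms, for learning $m$ atoms~\cite{ABH}. Our bounds do not depend on the number of atoms. Learning a prior is also the subject of nonparametric empirical Bayes, where the rates depend on the smoothness of the likelihood: compare Gaussian mixtures~\cite{PW} with Laplace mixtures~\cite{GV}. It is classical there that $n$ binary observations identify only $n$ moments of the prior~\cite{Robbins}. We show that a reduction to $n$-th order moments is available for arbitrary exp-concave or bounded convex losses.

Our strategies combine known tools. Affine surrogates and the mixture over learning rates come from~\cite{CMS,KE}, see also~\cite{HEK}. The averaging argument is the one used for universal portfolios and exp-concave optimization~\cite{Cover,BK,HAK}, and its implementation by sampling follows~\cite{KV}. Our relaxation of the set of moments is that of Sherali and Adams~\cite{SA}. Enforcing constraints only on the data at hand is done for example in~\cite{LACL}, and our strategy for Lipschitz losses is a form of Blackwell approachability~\cite{Blackwell}. The exponent $d/(2d+3)$ has the same origin as the exponent in the approximation of zonoids~\cite{BLM,Matousek}. To obtain it for all convex functions, we adapt a device of Dudley~\cite{Dudley}. Finally, a comparable gap between proper and improper strategies is known in logistic regression~\cite{FKLMS}.

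\subsection{Organization of the paper}

Section~\ref{section:notations} sets the notations. Section~\ref{section:meta} describes the two meta-strategies and states their basic guarantees. Section~\ref{section:prior} applies them to exp-concave losses and gives the lower bounds. Section~\ref{section:rate} deals with bounded convex losses. All the proofs are gathered in Section~\ref{section:proofs}.

\section{Notations and preliminaries}
\label{section:notations}

The decision space $\Theta\subset\mathbb{R}^d$ is a convex body, that is, a compact convex set with non-empty interior. A \emph{prior} is any Borel probability distribution on $\Theta$. We write $\pi(f)=\int f\,{\rm d}\pi$, we let $\mathcal{K}$ denote the Kullback--Leibler divergence, and $\|\cdot\|$ the Euclidean norm.

At round $i\in\{1,\dots,n\}$ of task $t\in\{1,\dots,T\}$, the learner chooses $\theta_{t,i}\in\Theta$ and then discovers a convex Borel function $\ell_{t,i}:\Theta\rightarrow\mathbb{R}$. We put
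\[
L_t(\theta)=\sum_{i=1}^n\ell_{t,i}(\theta),\qquad
\hat{L}_t=\sum_{i=1}^n\ell_{t,i}(\theta_{t,i}),\qquad
r_{t,i}(\theta)=\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(\theta).
\]
We use the three conditions on the losses considered in~\cite{MA}. Each statement says which ones it needs.

\begin{asm}
\label{asm:exp}
There is a $C>0$ such that all the functions $\exp(-\ell_{t,i}/C)$ are concave.
\end{asm}
\begin{asm}
\label{asm:bounded}
There is a $B>0$ such that all the $\ell_{t,i}$ take values in $[0,B]$.
\end{asm}
\begin{asm}
\label{asm:lip}
There are $\Gamma,R>0$ such that all the $\ell_{t,i}$ are $\Gamma$-Lipschitz, and $\|\theta\|\leq R$ on $\Theta$.
\end{asm}

Under Assumption~\ref{asm:exp}, let $f_t=\exp(-L_t/C)$. EWA with prior $\pi$ and rate $1/C$ plays the mean of its current posterior. Its loss on task $t$ is at most the \emph{meta-loss}
\begin{equation}
\label{eq:metaloss}
\mathcal{L}_t(\pi)=\inf_{\rho}\bigl\{\rho(L_t)+C\,\mathcal{K}(\rho,\pi)\bigr\}=-C\log\pi(f_t),
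\end{equation}
see~\cite{CL}. As in~\cite{MA}, the \emph{meta-regret} compares the total loss of the learner with the total meta-loss of the best tuning:
\begin{equation}
\label{eq:metaregret}
\sum_{t=1}^T\hat{L}_t-\inf_{\pi}\sum_{t=1}^T\mathcal{L}_t(\pi).
\end{equation}
Let $\mathcal{R}_T$ be its minimax value: the infimum over deterministic strategies of the supremum over the losses that satisfy Assumption~\ref{asm:exp}. As the losses are convex, randomization does not help. Note that $\mathcal{R}_1$ is the minimax regret of one task learned in isolation.

\section{Meta-learning algorithms}
\label{section:meta}

\subsection{From priors to moments}

Let $g_{t,i}$ be a subgradient of $\ell_{t,i}$ at $\theta_{t,i}$. For a rate $\eta>0$, define
\begin{equation}
\label{eq:surrogate}
a^\eta_{t,i}(\theta)=1+\eta\,g_{t,i}^\top(\theta_{t,i}-\theta),\qquad
P^\eta_{t,i}=\prod_{j=1}^i a^\eta_{t,j},\qquad P^\eta_t=P^\eta_{t,n},
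\end{equation}
with $P^\eta_{t,0}=1$. We omit the superscript when there is only one rate. We say that $\eta$ is \emph{admissible} if all the $a^\eta_{t,i}$ are non-negative on $\Theta$.

\begin{lemma}
\label{lemma:surrogate}
Under Assumption~\ref{asm:exp}, $a^{1/C}_{t,i}\geq\exp(r_{t,i}/C)$ on $\Theta$. Under Assumption~\ref{asm:bounded}, for any $\eta\leq 1/(2B)$, $a^\eta_{t,i}\geq\exp(\eta r_{t,i}-\eta^2r_{t,i}^2)$ on $\Theta$. In particular, these rates are admissible.
\end{lemma}

In the first case, we obtain for every prior $\pi$
\begin{equation}
\label{eq:key}
\hat{L}_t-\mathcal{L}_t(\pi)\leq C\log\pi(P_t).
\end{equation}
The function $P_t$ belongs to the space $\mathcal{P}$ of polynomials of degree at most $n$, whose dimension is
\[
N=\binom{n+d}{d}.
\]
To see what is gained, fix a prior $\pi_0$ and play $\theta_{t,i}=\pi_0(\theta P_{t,i-1})/\pi_0(P_{t,i-1})$. By induction, $\pi_0(P_{t,i})=1$ for all $i$. Then~\eqref{eq:key} gives $\hat{L}_t\leq\mathcal{L}_t(\pi)$ for \emph{every} prior $\pi$ that has the same moments as $\pi_0$ up to order $n$. So it is enough to learn these moments.

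Optimizing over the moments of distributions on $\Theta$ is intractable in general, and we will use a larger set. A \emph{pseudo-prior} on a convex body $S$ is a linear form $\lambda$ on $\mathcal{P}$ such that $\lambda(1)=1$ and
\[
\lambda(a_1\cdots a_n)\geq 0\quad\text{for all affine functions }a_1,\dots,a_n\text{ that are non-negative on }S.
\]
Let $\Lambda(S)$ be the set of pseudo-priors on $S$. It is convex, it increases with $S$, and every prior on $S$ defines one of its elements. Our strategies will only enforce the constraints that involve the observed gradients.

\subsection{Special case: Lipschitz losses}

Under Assumption~\ref{asm:lip}, we can choose $\|g_{t,i}\|\leq\Gamma$. Fix a rate $\eta$ and put
\[
\varphi(\theta)=\bigl(1,\sqrt{\eta\Gamma/R}\;\theta\bigr)\in\mathbb{R}^{d+1}.
\]
We identify an affine function $a$ with the vector such that $a(\theta)=a^\top\varphi(\theta)$. The constant function $1$ is the vector $e_0=(1,0,\dots,0)$. Let $\mathcal{D}$ be the closed convex cone $\{c\varphi(\theta):c\geq0,\theta\in\Theta\}$.

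The \emph{projected moment meta-strategy} (PMMS) keeps a tensor $Z\in(\mathbb{R}^{d+1})^{\otimes n}$, initially zero. At round $(t,i)$, consider the linear map
\[
Ju=a_{t,1}\otimes\dots\otimes a_{t,i-1}\otimes u\otimes e_0^{\otimes(n-i)},\qquad u\in\mathbb{R}^{d+1}.
\]
It satisfies $J^\top J=\sigma I$, where $\sigma=\prod_{j<i}\|a_{t,j}\|^2>0$. The learner computes $y=J^\top Z$ and its orthogonal projection $y_+$ on $\mathcal{D}$. It plays a point $\theta_{t,i}\in\Theta$ such that $y_+$ is a multiple of $\varphi(\theta_{t,i})$, and then updates
\begin{equation}
\label{eq:PMMS}
Z\leftarrow Z+J\left(\frac{y_+-y}{\sigma}+a_{t,i}-e_0\right).
\end{equation}
The tensor $Z$ is stored as a sum of at most $nT$ tensors of rank one. A round thus costs $O(n^2dT)$ operations and one projection on $\mathcal{D}$. This projection is explicit when $\Theta$ is a centered ball.

\subsection{The general case}

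Fix two simplices $\Delta_0\subset\Theta\subset\Delta_1$, where $\Delta_1$ is the dilation of $\Delta_0$ by a factor $q\geq1$ around its centroid. One can always take $q=d+2$. Indeed, the barycentric coordinates of a simplex of maximal volume in $\Theta$ are bounded by $1$ in absolute value on $\Theta$. The value $q=2d+3$ is obtained in polynomial time from linear optimization on $\Theta$, by computing a $2$-approximate barycentric spanner~\cite{AK}.

The \emph{averaged moment meta-strategy} (AMMS) uses a finite set $H$ of rates. For $\eta\in H$, let $\Lambda^\eta_{t,i}$ be the set of all $\lambda\in\Lambda(\Delta_1)$ such that, for every round $(s,j)$ up to and including $(t,i)$,
\begin{equation}
\label{eq:lazy}
\lambda(P^\eta_{s,j-1}\,a)\geq0\quad\text{for all affine functions }a\text{ that are non-negative on }\Theta.
\end{equation}
This set is known before the decision $\theta_{t,i}$ is taken. By duality, \eqref{eq:lazy} means that the vector $\bigl(\lambda(P^\eta_{s,j-1}),\lambda(\theta P^\eta_{s,j-1})\bigr)$ lies in the cone generated by $\{1\}\times\Theta$. It can be checked with one membership test in $\Theta$. Put $w^\eta_t(\lambda)=\prod_{s<t}\lambda(P^\eta_s)$ and
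\begin{equation}
\label{eq:AMMS}
\bar{\theta}_{t,i}=
\frac{\sum_{\eta\in H}\eta\int_{\Lambda^\eta_{t,i}}\lambda(\theta P^\eta_{t,i-1})\,w^\eta_t(\lambda)\,{\rm d}\lambda}
{\sum_{\eta\in H}\eta\int_{\Lambda^\eta_{t,i}}\lambda(P^\eta_{t,i-1})\,w^\eta_t(\lambda)\,{\rm d}\lambda},
\end{equation}
where ${\rm d}\lambda$ is the Lebesgue measure on the hyperplane $\{\lambda(1)=1\}$. To leave room for numerical errors, AMMS may play any point
\begin{equation}
\label{eq:tolerance}
\theta_{t,i}\in(1-\varepsilon)\bar{\theta}_{t,i}+\varepsilon\Theta,\qquad\varepsilon=\frac{1}{nT+1},
\end{equation}
for example $\bar{\theta}_{t,i}$ itself.

\subsection{Regret analysis}

\begin{prop}
\label{prop:PMMS}
Under Assumption~\ref{asm:lip}, if $\eta$ is admissible, PMMS satisfies for every prior $\pi$
\[
\sum_{t=1}^T\log\pi(P_t)\leq(1+\eta R\Gamma)^{2n}\sqrt{T}.
\]
\end{prop}

\begin{prop}
\label{prop:AMMS}
Assume that the rates in $H$ are admissible. The decisions of AMMS lie in the interior of $\Theta$, so that the subgradients exist. For every $\eta\in H$ and every $\lambda\in\Lambda(\Theta)$,
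\[
\sum_{t=1}^T\log\lambda(P^\eta_t)\leq(N-1)\log\bigl(q^n(T+1)\bigr)+\log|H|+2.
\]
Given $\Delta_0$ and $\Delta_1$, decisions satisfying~\eqref{eq:tolerance} can be computed, with probability $1-\delta$, using a number of arithmetic operations and membership tests in $\Theta$ that is polynomial in $N$, $T$, $|H|$, $q$ and $\log(1/\delta)$.
\end{prop}

\section{Example: learning the prior with exp-concave losses}
\label{section:prior}

Assumption~\ref{asm:exp} is in force in all this section.

\subsection{Explicit meta-regret bound}

\begin{thm}
\label{thm:main}
Let $\Theta$ be any convex body.
\begin{enumerate}
\item AMMS with $H=\{1/C\}$ satisfies
\[
\sum_{t=1}^T\sum_{i=1}^n\ell_{t,i}(\theta_{t,i})\leq\inf_\pi\sum_{t=1}^T\mathcal{L}_t(\pi)+C(N-1)\log\bigl(q^n(T+1)\bigr)+2C.
\]
\item There is a constant $c$, depending only on $\Theta$ and $n$, such that for all $T$,
\[
\mathcal{R}_T\geq C\left(\frac{N-1}{2}\log T-c\right).
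\]
\item If Assumption~\ref{asm:lip} also holds, the meta-regret of PMMS with $\eta=1/C$ is at most $C(1+R\Gamma/C)^{2n}\sqrt{T}$, whatever the dimension.
\end{enumerate}
\end{thm}

The regime of interest in~\cite{MA} is small $n$ and large $T$. For fixed $n$, AMMS runs in time polynomial in $d$ and $T$, and its meta-regret is asymptotically optimal up to a factor $2$.

Let us compare with learning in isolation, which costs $\mathcal{R}_1$ per task in the worst case. Take any predictors $\theta_1^*,\dots,\theta_T^*$, and let $m^*$ be the number of distinct ones. The uniform prior on them shows that the regret per task is at most $C\log m^*+O(\log(T)/T)$. This is the continuous counterpart of Theorem~5.2 of~\cite{MA}. More generally, under Assumption~\ref{asm:lip}, suppose that these predictors are within distance $\epsilon$ of a set of $m$ points of $\Theta$. Then $C\log m^*$ can be replaced by $C\log m+n\Gamma\epsilon$. The strategy needs no knowledge of such a structure.

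\subsection{Special case: the simplex}

A \emph{valid regret bound} is a function $\mathcal{B}:\Theta\rightarrow\mathbb{R}\cup\{+\infty\}$ such that some deterministic within-task strategy guarantees $\hat{L}_1\leq\inf_\theta\{L_1(\theta)+\mathcal{B}(\theta)\}$ for all losses that satisfy Assumption~\ref{asm:exp}. On a simplex, every such bound is dominated by a pseudo-prior, which leads to the following result.

\begin{thm}
\label{thm:all}
Let $\Theta=\Delta_0=\Delta_1$ be a simplex. AMMS with $H=\{1/C\}$ satisfies, simultaneously for all valid regret bounds $\mathcal{B}$,
\[
\sum_{t=1}^T\hat{L}_t\leq\sum_{t=1}^T\inf_{\theta\in\Theta}\bigl\{L_t(\theta)+\mathcal{B}(\theta)\bigr\}+C(N-1)\log(T+1)+2C.
\]
\end{thm}

This is a meta-regret bound in the sense of~\cite{MA} for every within-task strategy and every value of its tuning parameters. The bound need not be convex or Lipschitz in these parameters.

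\subsection{The number of tasks needed}

Theorem~\ref{thm:main} gives the order of $\mathcal{R}_T$ for large $T$. The next result holds for all $T$. Its upper bound uses a strategy that is not computationally efficient.

\begin{thm}
\label{thm:threshold}
Let $T^*=\exp(\mathcal{R}_1/C)$ and $D=d\log(nT+1)$. For any convex body,
\[
\log\frac{T^*}{T}\leq\frac{\mathcal{R}_T}{CT}\leq
\min\left\{\log\left(1+\frac{DT^*}{T}\right)+2,\ 2\sqrt{\frac{DT^*}{T}}+\frac{1}{T}\right\}.
\]
\end{thm}

So the meta-regret per task is at least $C\log 2$ when $T\leq T^*/2$, and it is small when $T\gg DT^*$. On the simplex, $T^*=\sum_{x\in\{0,\dots,d\}^n}\max_u\prod_iu_{x_i}$, where $u$ ranges over probability vectors~\cite{OC}. For fixed $n$, the words with distinct letters show that $T^*$ is at least of order $d^n$, which is the order of $N$. Thus, on the simplex, no strategy can work with substantially fewer tasks than AMMS, and the running time of AMMS is polynomial in $T$ as soon as $T\geq T^*$.

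\subsection{Comparison with the minimization of the regret bound}

The approach of~\cite{MA} is to choose a prior $\pi_t$ as a function of the previous tasks, to run EWA, and to control~\eqref{eq:metaregret} through the larger quantity
\begin{equation}
\label{eq:proper}
\sum_{t=1}^T\mathcal{L}_t(\pi_t)-\inf_\pi\sum_{t=1}^T\mathcal{L}_t(\pi).
\end{equation}
Let $\mathcal{V}_T$ be the minimax value of~\eqref{eq:proper}, over all measurable rules for choosing $\pi_t$ and all losses that satisfy Assumptions~\ref{asm:exp} and~\ref{asm:lip}.

\begin{thm}
\label{thm:proper}
Let $n\geq2$. There are $c_1,c_2>0$, depending only on $(\Theta,n,C,\Gamma)$, such that for all $T$ large enough,
\[
c_1\,T^{\frac{d}{2d+3}}\leq\mathcal{V}_T\leq c_2\,T^{\frac{d}{2d+3}}\log T.
\]
\end{thm}

The rate is $T^{1/5}$ on an interval, and the exponent tends to $1/2$ as $d$ grows. There is also a computational gap. We call a rule \emph{efficient} if a point of $\Theta$ can be drawn from $\pi_t$ in time polynomial in $d$ and $T$, given the previous tasks.

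\begin{thm}
\label{thm:np}
Let $\Theta=[-1,1]^d$, $n=2$ and $C=1$. There is a rational $\kappa\in(0,1/2]$ with the following property. Unless ${\rm NP}={\rm RP}$, there is no efficient rule and no constant $c\geq1$ such that~\eqref{eq:proper} is at most $c\,d^cT^{1-1/c}$ for all $d$, all $T$ and all losses of the form $-\log(1\pm\kappa\theta_j)$.
\end{thm}

On the same problem, AMMS runs in polynomial time and has a meta-regret in $d^2\log(dT)$. Note that both lower bounds concern the criterion~\eqref{eq:proper}. The actual loss of EWA can be smaller than its meta-loss.

\section{Second example: learning the prior and the learning rate}
\label{section:rate}

Without exp-concavity, no rate is singled out, and it has to be learned as well. In~\cite{MA}, either the rate or the prior is learned, on a finite set. Here we learn both. Put $V_t(\theta)=\sum_{i=1}^nr_{t,i}(\theta)^2$ and
\[
A_T=(N-1)\log\bigl(q^n(T+1)\bigr)+\log(nT)+3.
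\]

\begin{thm}
\label{thm:rate}
Under Assumption~\ref{asm:bounded}, AMMS with $H=\{j/(2BnT):1\leq j\leq nT\}$ satisfies, for every prior $\pi$ and every $\eta\in(0,1/(2B)]$,
\[
\sum_{t=1}^T\hat{L}_t\leq\sum_{t=1}^T\inf_\rho\left\{\rho(L_t)+\eta\,\rho(V_t)+\frac{\mathcal{K}(\rho,\pi)}{\eta}\right\}+\frac{A_T}{\eta}.
\]
\end{thm}

Let $b\leq B$ be the smallest upper bound on the losses, which the learner does not know. Given $\pi,\rho_1,\dots,\rho_T$, put $I=\sum_t\mathcal{K}(\rho_t,\pi)+A_T$. As $V_t\leq nb^2$, the best choice of $\eta$ gives
\[
\sum_{t=1}^T\hat{L}_t\leq\sum_{t=1}^T\rho_t(L_t)+2b\sqrt{nTI}+4BI.
\]
The loose bound $B$ does not appear in the leading term.

The theorem remains true if $\rho$ and $\pi$ are restricted to parametric families, since this only increases the right-hand side. It therefore covers the variational families discussed in Section~5.4 of~\cite{MA}, when they are supported on $\Theta$, whether or not the divergence is convex in their parameters.

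\section{Proofs}
\label{section:proofs}

We start with two elementary lemmas. For a simplex with barycentric coordinates $\beta_0,\dots,\beta_d$, the Bernstein polynomials are
\[
Q_\alpha=\frac{n!}{\alpha_0!\cdots\alpha_d!}\,\beta_0^{\alpha_0}\cdots\beta_d^{\alpha_d},\qquad\alpha_0+\dots+\alpha_d=n.
\]
They form a basis of $\mathcal{P}$, and their sum is $1$. A word $x\in\{0,\dots,d\}^n$ has \emph{type} $\alpha$ if each letter $j$ appears $\alpha_j$ times. Then $Q_\alpha$ is the sum of $\prod_i\beta_{x_i}$ over the words of type $\alpha$.

\begin{lemma}
\label{lemma:simplex}
Let $\Delta$ be a simplex. A product of at most $n$ affine functions that are non-negative on $\Delta$ is a non-negative combination of the $Q_\alpha$. A linear form $\lambda$ belongs to $\Lambda(\Delta)$ if and only if $(\lambda(Q_\alpha))_\alpha$ is a probability vector. Moreover, ${\rm vol}\,\Lambda(\Delta_1)\leq q^{n(N-1)}\,{\rm vol}\,\Lambda(\Delta_0)$.
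\end{lemma}

\noindent{\it Proof:} an affine function is non-negative on $\Delta$ if and only if it is a non-negative combination of the $\beta_j$. Complete the product with factors $1=\sum_j\beta_j$ and expand. This gives the first two claims. Let $z$ be the centroid of $\Delta_0$, and take as coordinates of $\lambda$ its values on the $N-1$ non-constant monomials in $\theta-z$. Then $\Lambda(\Delta_1)$ is obtained from $\Lambda(\Delta_0)$ by multiplying each coordinate of degree $k\leq n$ by $q^k$. $\square$

\medskip

\begin{lemma}[Shtarkov~\cite{Shtarkov}]
\label{lemma:shtarkov}
Let $p,p_1,\dots,p_m$ be probability densities with respect to the same measure. If $\max_jp_j\leq e^{v}p$ everywhere, then $v\geq\log\int\max_jp_j$.
\end{lemma}

\noindent{\it Proof:} integrate the inequality. $\square$

\medskip

\noindent{\it Proof of Lemma~\ref{lemma:surrogate}:} write $\hat\theta=\theta_{t,i}$, $g=g_{t,i}$ and $h=\exp(-\ell_{t,i}/C)$. For $s\in(0,1]$, the concavity of $h$ and the definition of a subgradient give
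\[
h(\theta)-h(\hat\theta)\leq\frac{h(\hat\theta+s(\theta-\hat\theta))-h(\hat\theta)}{s}
\leq h(\hat\theta)\,\frac{\exp\bigl(sg^\top(\hat\theta-\theta)/C\bigr)-1}{s}.
\]
Let $s\rightarrow0$ to get $h(\theta)/h(\hat\theta)\leq a^{1/C}_{t,i}(\theta)$. For the second claim, convexity gives $a^\eta_{t,i}\geq1+\eta r_{t,i}$. We have $\eta r_{t,i}\geq-1/2$, and $\log(1+u)\geq u-u^2$ for $u\geq-1/2$. $\square$

\medskip

\noindent{\it Proof of Proposition~\ref{prop:PMMS}:} put $x=\eta R\Gamma$. The definitions give, for $\theta\in\Theta$,
\[
\|\varphi(\theta)\|^2\leq1+x,\qquad\|a_{t,i}-e_0\|^2\leq x^2+x,\qquad\|a_{t,i}\|^2\leq(1+x)^2+x\leq(1+x)^3.
\]

We first bound $\|Z\|$. The update~\eqref{eq:PMMS} only changes the component of $Z$ in the range of $J$. This component is $Jy/\sigma$ before the update, and $J(y_+/\sigma+a_{t,i}-e_0)$ after it. As $a_{t,i}(\theta_{t,i})=1$, the vectors $y_+$ and $a_{t,i}-e_0$ are orthogonal. Moreover $\|y_+\|\leq\|y\|$. So $\|Z\|^2$ increases by at most $\sigma\|a_{t,i}-e_0\|^2$, and at the end
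\[
\|Z\|^2\leq T(x^2+x)\sum_{i=0}^{n-1}(1+x)^{3i}\leq T(1+x)^{3n}.
\]

Next, $y-y_+$ belongs to the polar cone of $\mathcal{D}$. This means that the affine function $u=(y_+-y)/\sigma$ is non-negative on $\Theta$. For $\theta\in\Theta$, the update thus increases $\langle Z,\varphi(\theta)^{\otimes n}\rangle$ by
\[
P_{t,i-1}(\theta)\bigl(u(\theta)+a_{t,i}(\theta)-1\bigr)\geq P_{t,i}(\theta)-P_{t,i-1}(\theta).
\]
Sum over all the rounds and use the Cauchy--Schwarz inequality:
\[
\sum_{t=1}^T\bigl(P_t(\theta)-1\bigr)\leq\langle Z,\varphi(\theta)^{\otimes n}\rangle\leq(1+x)^{2n}\sqrt{T}.
\]
Integrate with respect to $\pi$ and use $\log v\leq v-1$. $\square$

\medskip

\noindent{\it Proof of Proposition~\ref{prop:AMMS}:} by admissibility,
\[
\Lambda(\Delta_0)\subset\Lambda(\Theta)\subset\Lambda^\eta_{t,i}\subset\Lambda(\Delta_1).
\]
By~\eqref{eq:lazy}, the numbers $w^\eta_t(\lambda)$, $\lambda(P^\eta_{t,i-1})$ and $\lambda(P^\eta_{t,i})$ are non-negative for $\lambda\in\Lambda^\eta_{t,i}$.

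\emph{The decisions are interior.} We argue by induction on the rounds. Let $a\neq0$ be affine and non-negative on $\Theta$. The function $\lambda\mapsto\lambda(P^\eta_{t,i-1}a)w^\eta_t(\lambda)$ is non-negative on $\Lambda^\eta_{t,i}$. It is positive on the relative interior of $\Lambda(\Delta_0)$ by Lemma~\ref{lemma:simplex}, because the polynomials involved are non-zero. The choice $a=1$ shows that the denominator in~\eqref{eq:AMMS} is positive. A general $a$ then gives $a(\bar\theta_{t,i})>0$. By the separation theorem, $\bar\theta_{t,i}$ is interior to $\Theta$, and so is any point satisfying~\eqref{eq:tolerance}.

\emph{The regret bound.} Define
\[
W^-_{t,i}=\sum_{\eta\in H}\int_{\Lambda^\eta_{t,i}}\lambda(P^\eta_{t,i-1})w^\eta_t(\lambda)\,{\rm d}\lambda,\qquad
W^+_{t,i}=\sum_{\eta\in H}\int_{\Lambda^\eta_{t,i}}\lambda(P^\eta_{t,i})w^\eta_t(\lambda)\,{\rm d}\lambda.
\]
Let $G$ be the denominator in~\eqref{eq:AMMS} and $\bar\eta=\max H$, so that $G\leq\bar\eta W^-_{t,i}$. By linearity,
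\[
W^+_{t,i}-W^-_{t,i}=G\,g_{t,i}^\top(\theta_{t,i}-\bar\theta_{t,i})
=\frac{G}{\bar\eta}\bigl(a^{\bar\eta}_{t,i}(\bar\theta_{t,i})-1\bigr).
\]
By~\eqref{eq:tolerance} and admissibility, $1=a^{\bar\eta}_{t,i}(\theta_{t,i})\geq(1-\varepsilon)a^{\bar\eta}_{t,i}(\bar\theta_{t,i})$. Therefore
\[
W^+_{t,i}\leq\left(1+\frac{1}{nT}\right)W^-_{t,i}.
\]
The quantity $W^-$ of the next round integrates the same non-negative functions as $W^+_{t,i}$, on smaller sets. This is also true at the end of a task, since $\lambda(1)=1$. Hence
\begin{equation}
\label{eq:Wupper}
W^+_{T,n}\leq e\,|H|\,{\rm vol}\,\Lambda(\Delta_1).
\end{equation}
Now fix $\eta\in H$ and $\lambda^*\in\Lambda(\Theta)$. The set $\frac{T}{T+1}\lambda^*+\frac{1}{T+1}\Lambda(\Delta_0)$ is contained in $\Lambda(\Theta)$. Each of its elements satisfies $\lambda(P^\eta_t)\geq\frac{T}{T+1}\lambda^*(P^\eta_t)$ for all $t$. So
\[
W^+_{T,n}\geq\frac{{\rm vol}\,\Lambda(\Delta_0)}{e\,(T+1)^{N-1}}\prod_{t=1}^T\lambda^*(P^\eta_t).
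\]
Combine this with~\eqref{eq:Wupper} and Lemma~\ref{lemma:simplex}.

\emph{The computation.} We use the following result of~\cite{DFK}. Consider a convex body given by a membership oracle, an inner ball and an outer ball. Its volume can be estimated with relative error $\xi$, and its uniform distribution can be sampled with error $\xi$ in total variation, in time polynomial in the dimension, in $1/\xi$, in the logarithm of the ratio of the two radii, and in the logarithm of the inverse failure probability.

Fix $\eta$, and let $F_1,\dots,F_t$ be the polynomials $P^\eta_1,\dots,P^\eta_{t-1},P^\eta_{t,i-1}$. Use the coordinates $\lambda(Q_\alpha)$ given by the Bernstein basis of $\Delta_0$, and let $\lambda_0$ have all its coordinates equal to $1/N$. Consider the convex body
\[
S^\eta=\left\{(\lambda,y)\in\Lambda^\eta_{t,i}\times\mathbb{R}^t:0\leq y_s\leq\frac{\lambda(F_s)}{\lambda_0(F_s)}\text{ for all }s\leq t\right\}.
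\]
Membership in $S^\eta$ requires at most $nT$ membership tests in $\Theta$. By Lemma~\ref{lemma:simplex}, $\lambda(F_s)/\lambda_0(F_s)$ is a weighted average of the numbers $N\lambda(Q_\alpha)$. So $S^\eta$ contains
\[
\{\lambda:\lambda(1)=1,\ \min_\alpha\lambda(Q_\alpha)\geq1/(2N)\}\times[0,1/2]^t.
\]
The barycentric coordinates of $\Delta_0$ are combinations of those of $\Delta_1$ with coefficients in $[-q,q]$. Hence $|\lambda(Q_\alpha)|\leq n!\,q^n$ on $\Lambda(\Delta_1)$, and all the coordinates are bounded by $Nn!\,q^n$ on $S^\eta$. As $n,d<N$, the logarithm of the ratio of the radii is polynomially bounded.

The point $\bar\theta_{t,i}$ is the average over $\eta$, with weights proportional to $\eta\,{\rm vol}(S^\eta)\prod_s\lambda_0(F_s)$, of the mean of $\lambda(\theta F_t)/\lambda(F_t)$ under the uniform distribution on $S^\eta$. This random vector lies in $\Theta$, so its barycentric coordinates in $\Delta_0$ are bounded by $q$. We can thus compute in polynomial time an estimate $\hat\theta$ of $\bar\theta_{t,i}$ with error at most $1/((d+1)nT)$ on each barycentric coordinate, with failure probability $\delta/(nT)$. If $z$ is the centroid of $\Delta_0$, then $z+nT(\hat\theta-\bar\theta_{t,i})\in\Delta_0$. It follows that $(1-\varepsilon)\hat\theta+\varepsilon z$ satisfies~\eqref{eq:tolerance}. $\square$

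\medskip

\noindent{\it Proof of Theorem~\ref{thm:main}:} claims 1 and 3 follow from~\eqref{eq:key}, together with Propositions~\ref{prop:AMMS} and~\ref{prop:PMMS}.

For claim 2, take a simplex that contains $\Theta$ in its interior. Let $\beta_0,\dots,\beta_d$ be its barycentric coordinates and $Q_\alpha$ its Bernstein polynomials. To each $x\in\{0,\dots,d\}^{T\times n}$ associate the losses $\ell_{t,i}=-C\log\beta_{x_{t,i}}$, which satisfy Assumption~\ref{asm:exp}. For any strategy and any prior, put
\[
p(x)=\prod_{t,i}\beta_{x_{t,i}}(\theta_{t,i}),\qquad p_\pi(x)=\prod_t\pi\Bigl(\prod_i\beta_{x_{t,i}}\Bigr).
\]
These are probability distributions, because $\sum_j\beta_j=1$ and $\theta_{t,i}$ only depends on the previous letters. The meta-regret on $x$ is $C\sup_\pi\log(p_\pi(x)/p(x))$.

Under $p_\pi$, the types of the $T$ tasks are i.i.d.\ with distribution $u_\pi=(\pi(Q_\alpha))_\alpha$. The set $U$ of all the vectors $u_\pi$ is convex. It has non-empty interior in the probability simplex of $\mathbb{R}^N$, since the $Q_\alpha$ are linearly independent on $\Theta$. So, for large $T$, there are at least $c'T^{N-1}$ integer vectors $k$ such that $k/T\in U$, where $c'>0$ does not depend on $T$. For each of them, choose a prior $\pi_k$ with $u_{\pi_k}=k/T$. The probability under $p_{\pi_k}$ that each type $\alpha$ occurs exactly $k_\alpha$ times is
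\[
\frac{T!}{\prod_\alpha k_\alpha!}\prod_\alpha\left(\frac{k_\alpha}{T}\right)^{k_\alpha}\geq e^{-N}\,T^{-\frac{N-1}{2}},
\]
by Stirling's formula. These events are disjoint. Therefore $\sum_x\max_kp_{\pi_k}(x)\geq c'e^{-N}T^{(N-1)/2}$, and Lemma~\ref{lemma:shtarkov} gives the claim for large $T$. The same lemma gives $\mathcal{R}_T\geq0$, so the other values of $T$ are covered by increasing $c$. $\square$

\medskip

\noindent{\it Proof of Theorem~\ref{thm:all}:} consider a within-task strategy with regret bound $\mathcal{B}$. Let $\beta_j$ be the barycentric coordinates of $\Theta$. For $s\in(0,1)$, put $\beta^s_j=(1-s)\beta_j+s/(d+1)$. Run the strategy on the losses $-C\log\beta^s_{x_i}$ for $x\in\{0,\dots,d\}^n$. As in the previous proof, its decisions $\theta_i$ define a probability distribution $p^s(x)=\prod_i\beta^s_{x_i}(\theta_i)$. The regret bound says that
\[
p^s(x)\geq e^{-\mathcal{B}(\theta)/C}\prod_{i=1}^n\beta^s_{x_i}(\theta)\quad\text{for all }x\text{ and }\theta.
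\]
Let $p$ be a limit point of $p^s$ as $s\rightarrow0$. Define $\lambda(Q_\alpha)$ as the probability under $p$ of the words of type $\alpha$. By Lemma~\ref{lemma:simplex}, $\lambda\in\Lambda(\Theta)$. Moreover $\lambda(Q_\alpha)\geq e^{-\mathcal{B}(\theta)/C}Q_\alpha(\theta)$ for all $\alpha$ and $\theta$.

The polynomials $P_t$ produced by AMMS are non-negative combinations of the $Q_\alpha$. Using Lemma~\ref{lemma:surrogate}, we obtain for all $\theta\in\Theta$
\[
C\log\lambda(P_t)\geq C\log P_t(\theta)-\mathcal{B}(\theta)\geq\hat{L}_t-L_t(\theta)-\mathcal{B}(\theta).
\]
Take the supremum over $\theta$, sum over $t$, and apply Proposition~\ref{prop:AMMS} with $q=1$. $\square$

\medskip

\noindent{\it Proof of Theorem~\ref{thm:threshold}:} fix a strategy and $\delta>0$. Given the previous tasks, its behavior on task $t$ is a single-task strategy. So we can construct the tasks one after the other, together with points $\theta_t^*$, in such a way that $\hat{L}_t-L_t(\theta_t^*)\geq\mathcal{R}_1-\delta$. The empirical distribution $\pi$ of the $\theta_t^*$ satisfies $\mathcal{L}_t(\pi)\leq L_t(\theta_t^*)+C\log T$. Letting $\delta\rightarrow0$ gives the lower bound.

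For the upper bound, fix an integer $K\geq0$, a number $E>T^*$, and a single-task strategy whose regret is at most $C\log E$. An expert is a tuple $(\vartheta,k_1,\dots,k_T)\in\Theta^K\times\{0,\dots,K\}^T$. In task $t$, it plays $\vartheta_{k_t}$ if $k_t\geq1$, and it follows the single-task strategy if $k_t=0$. We run EWA with rate $1/C$ on these experts, over all $nT$ rounds. Under the initial distribution, $\vartheta$ is uniform, and the $k_t$ are independent, with probability $E/(K+E)$ for $0$ and $1/(K+E)$ for each other value. The bound~\eqref{eq:metaloss}, applied to these experts, gives
\[
\exp\Bigl(-\frac{1}{C}\sum_t\hat{L}_t\Bigr)\geq\mathbb{E}_\vartheta\prod_{t=1}^T\frac{X_t(\vartheta)}{K+E},
\qquad X_t(\vartheta)=\sum_{k=1}^Kf_t(\vartheta_k)+\sup_\Theta f_t.
\]
Fix $\vartheta^*\in\Theta^K$ and recall that $\varepsilon=1/(nT+1)$. Each $f_t$ is a product of $n$ positive concave functions. So $X_t\geq(1-\varepsilon)^nX_t(\vartheta^*)$ on the set $(1-\varepsilon)\vartheta^*+\varepsilon\Theta^K$, which has probability $\varepsilon^{Kd}$. Hence
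\begin{equation}
\label{eq:Katoms}
\frac{1}{C}\sum_{t=1}^T\hat{L}_t\leq\sum_{t=1}^T\log\frac{K+E}{X_t(\vartheta^*)}+KD+1.
\end{equation}
Given a prior $\pi$, draw $\vartheta^*_0,\vartheta^*_1,\dots,\vartheta^*_K$ independently from it, and let $\vartheta^*=(\vartheta^*_1,\dots,\vartheta^*_K)$. By exchangeability,
\[
\pi(f_t)\,\mathbb{E}\frac{1}{X_t(\vartheta^*)}=\mathbb{E}\frac{f_t(\vartheta_0^*)}{X_t(\vartheta^*)}
\leq\mathbb{E}\frac{f_t(\vartheta^*_0)}{\sum_{k=0}^Kf_t(\vartheta^*_k)}=\frac{1}{K+1}.
\]
Jensen's inequality gives $\mathbb{E}\log X_t(\vartheta^*)\geq\log\bigl((K+1)\pi(f_t)\bigr)$. Take expectations in~\eqref{eq:Katoms} and let $E\rightarrow T^*$:
\[
\frac{\mathcal{R}_T}{CT}\leq\log\left(1+\frac{T^*}{K+1}\right)+\frac{KD+1}{T}.
\]
The choices $K=\lfloor T/D\rfloor$ and $K=\lfloor\sqrt{TT^*/D}\rfloor$ give the two bounds. $\square$

\medskip

In the next two proofs, $c$ and $c'$ denote positive constants that depend only on $(\Theta,n,C,\Gamma)$ and may change from line to line. After a translation and a dilation, we can assume that $\Theta$ is contained in the unit ball and contains a cube centered at $0$.

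\medskip

\noindent{\it Proof of Theorem~\ref{thm:proper}, lower bound:} we first build a statistical model out of the tasks. Let $v$ be uniform on the unit sphere and $y$ uniform on $[-1,1]$, independently. Let $\nu$ be the distribution of the random function $f$ that is equal to
\[
1-\kappa\,|v^\top\theta-y|\qquad\text{or}\qquad\bigl(1+\sqrt{\kappa/2}\;v^\top\theta\bigr)^2,
\]
with probability $1/2$ each. Fix $\kappa>0$ small enough. Then $f$ takes values in $[1/2,2]$ and is a product of at most two positive concave functions. It is thus of the form $\exp(-L/C)$ for a task that satisfies Assumptions~\ref{asm:exp} and~\ref{asm:lip}, in which the remaining losses are zero.

For $|s|\leq1$ we have $\mathbb{E}|s-y|=(1+s^2)/2$. So the quadratic terms cancel, and $\int f(\theta)\,\nu({\rm d}f)=1-\kappa/4$ for every $\theta\in\Theta$. Therefore
\[
p_\pi(f)=\frac{\pi(f)}{1-\kappa/4}
\]
is a probability density with respect to $\nu$, for every prior $\pi$. For any rule, $\prod_tp_{\pi_t}(f_t)$ is a density with respect to $\nu^{\otimes T}$. By Lemma~\ref{lemma:shtarkov}, for any finite set $\Omega$ of priors,
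\begin{equation}
\label{eq:Vlower}
\mathcal{V}_T\geq C\log\int\max_{\pi\in\Omega}p_\pi^{\otimes T}\,{\rm d}\nu^{\otimes T}.
\end{equation}

We now bound the distance between two such densities. Let $\pi$ and $\pi'$ be priors with mean zero that are supported on the grid $h\mathbb{Z}^d$. Put $\mu=\pi-\pi'$ and $F_v(y)=\int|v^\top\theta-y|\,\mu({\rm d}\theta)$. As $\mu$ has mass zero and mean zero, $F_v$ vanishes outside $[-1,1]$. Its second derivative is twice the image of $\mu$ by $\theta\mapsto v^\top\theta$, so its Fourier transform at $s$ is $-2\hat\mu(sv)/s^2$. Plancherel's formula and polar coordinates give
\[
\mathbb{E}_v\int F_v(y)^2\,{\rm d}y=c\int_{\mathbb{R}^d}\frac{|\hat\mu(\xi)|^2}{\|\xi\|^{d+3}}\,{\rm d}\xi\geq c'h^3\sum_\theta\mu(\{\theta\})^2.
\]
For the inequality, restrict the integral to the period cell of $\hat\mu$ centered at $0$. On this cell, $\|\xi\|\leq c/h$, and by Parseval's identity the integral of $|\hat\mu|^2$ is $ch^{-d}\sum_\theta\mu(\{\theta\})^2$. Since the densities are bounded, we deduce
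\begin{equation}
\label{eq:hellinger}
\int\bigl(\sqrt{p_\pi}-\sqrt{p_{\pi'}}\bigr)^2{\rm d}\nu\geq ch^3\sum_\theta\mu(\{\theta\})^2.
\end{equation}

Let $m\geq8$. With $h=cm^{-1/d}$, the centered cube contains $2m$ points of the grid with a positive first coordinate. Group them into $m$ pairs. A word of $\{0,1\}^m$ selects one point in each pair. We associate with it the uniform prior on the selected points and their opposites. By the Varshamov--Gilbert lemma (Lemma~2.9 in~\cite{Tsybakov}), there are at least $2^{m/8}$ words whose pairwise Hamming distances are at least $m/8$. Let $\Omega$ be the corresponding set of priors. Two distinct elements satisfy $\sum_\theta\mu(\{\theta\})^2\geq1/(8m)$. By~\eqref{eq:hellinger}, the probability under $p_\pi^{\otimes T}$ that $p_{\pi'}^{\otimes T}\geq p_\pi^{\otimes T}$ is at most
\[
\Bigl(\int\sqrt{p_\pi p_{\pi'}}\,{\rm d}\nu\Bigr)^T\leq\exp\bigl(-cTm^{-1-3/d}\bigr).
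\]
Take $m=\lfloor c'T^{d/(2d+3)}\rfloor$, with $c'$ so small that this is at most $2^{-m-1}$. As $|\Omega|\leq2^m$, each $p_\pi^{\otimes T}$ gives probability at least $1/2$ to the event that $\pi$ is the unique maximizer in~\eqref{eq:Vlower}. So the integral in~\eqref{eq:Vlower} is at least $|\Omega|/2\geq2^{m/8-1}$. $\square$

\medskip

\noindent{\it Proof of Theorem~\ref{thm:proper}, upper bound:} multiplying $f_t$ by a constant does not change~\eqref{eq:proper}, so we assume that $1/c\leq f_t\leq c$. Let $\Theta_T\subset\Theta$ be a $(1/T)$-net of $\Theta$ with at most $cT^d$ points. Moving a prior to $\Theta_T$ changes its total meta-loss by at most $n\Gamma$. So it is enough to compete with a prior $\pi$ on $\Theta_T$. Put $h=T^{-1/(2d+3)}$. We first show that $\pi$ can be replaced by a prior with $O(h^{-d})$ atoms.

For $\theta\in\Theta_T$, let $\gamma_t(\theta)$ be a subgradient of $L_t/C$ at $\theta$ with norm at most $n\Gamma/C$, and let $\bar\gamma=\frac1T\sum_t\gamma_t$. Tile $\mathbb{R}^d$ with cubes of side $h$, and partition $\Theta_T$ according to the cube that contains $\theta+\bar\gamma(\theta)$. There are at most $ch^{-d}$ cells. Two points $\theta,z$ of the same cell satisfy
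\begin{equation}
\label{eq:cell}
\|\theta-z\|^2+2\bigl(\bar\gamma(\theta)-\bar\gamma(z)\bigr)^\top(\theta-z)\leq dh^2,
\end{equation}
and both terms are non-negative by convexity. Fix one point $z$ in each cell. For $\theta$ in this cell, put
\[
D_t(\theta)=\frac{L_t(\theta)-L_t(z)}{C}-\gamma_t(z)^\top(\theta-z).
\]
Convexity gives $0\leq D_t(\theta)\leq(\gamma_t(\theta)-\gamma_t(z))^\top(\theta-z)$. By~\eqref{eq:cell}, $D_t(\theta)\leq ch$ and $\sum_tD_t(\theta)\leq cTh^2$. Expanding the exponential,
\[
f_t(\theta)=f_t(z)\bigl(1-\gamma_t(z)^\top(\theta-z)\bigr)+\zeta_t(\theta),\qquad|\zeta_t(\theta)|\leq c\bigl(D_t(\theta)+h^2\bigr).
\]
Thus $f_t-\zeta_t$ is affine on each cell, and $\sum_t\zeta_t(\theta)^2\leq cTh^3$ for every $\theta\in\Theta_T$.

Write $\pi=\sum_j\omega_j\pi^j$, where each $\pi^j$ is a distribution on one cell and $\omega_j\leq h^d$. This can be done with at most $ch^{-d}$ terms, by repeating the cells that are too heavy. The distributions on a cell that have the same mean as $\pi^j$ form a polytope, whose vertices have at most $d+1$ atoms. So there is a random vertex $\tilde\pi^j$ whose expectation is $\pi^j$. Draw these vertices independently, and put $\tilde\pi=\sum_j\omega_j\tilde\pi^j$. Then $\tilde\pi$ has at most $K=\lceil ch^{-d}\rceil$ atoms, and $\mathbb{E}\,\tilde\pi(f_t)=\pi(f_t)$. The affine parts do not contribute to the variance, so
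\[
\sum_t{\rm Var}\bigl(\tilde\pi(f_t)\bigr)=\sum_j\omega_j^2\sum_t{\rm Var}\bigl(\tilde\pi^j(\zeta_t)\bigr)
\leq\sum_j\omega_j^2\,\pi^j\Bigl(\sum_t\zeta_t^2\Bigr)\leq cTh^{d+3}=ch^{-d}.
\]
The ratio $u=\tilde\pi(f_t)/\pi(f_t)$ is bounded away from zero, hence $-\log u\leq1-u+c(u-1)^2$. Taking expectations shows that some realization of $\tilde\pi$ satisfies $\sum_t\mathcal{L}_t(\tilde\pi)\leq\sum_t\mathcal{L}_t(\pi)+ch^{-d}$.

We now define the rule. Let $\Pi$ be the distribution of a random prior with $K$ independent uniform atoms in $\Theta_T$, and with weights that are uniform on the simplex. Let $\pi_t$ be the average of $\pi'$ under the distribution proportional to $\prod_{s<t}\pi'(f_s)\,\Pi({\rm d}\pi')$. The meta-losses telescope:
\[
\sum_t\mathcal{L}_t(\pi_t)=-C\log\int\prod_t\pi'(f_t)\,\Pi({\rm d}\pi').
\]
Under $\Pi$, the event $\pi'\geq\frac{T}{T+1}\tilde\pi$ has probability at least $(|\Theta_T|(T+1))^{-K}$. Therefore $\sum_t\mathcal{L}_t(\pi_t)\leq\sum_t\mathcal{L}_t(\tilde\pi)+cK\log T$. This ends the proof, since $h^{-d}=T^{d/(2d+3)}$. $\square$

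\medskip

\noindent{\it Proof of Theorem~\ref{thm:np}:} there are rational constants $s\geq1/2$ and $\delta>0$ for which the following problem is NP-hard~\cite{Hastad}: given a loopless multigraph, distinguish the case where some cut contains a fraction at least $s+\delta$ of the edges from the case where no cut contains more than a fraction $s$. Choose a rational $\kappa>0$ with $\kappa^2\leq\delta/2$.

Given a multigraph on $d$ vertices, draw the tasks independently as follows. Pick a uniform edge with a uniform orientation $(j,k)$, and use the losses $-\log(1+\kappa\theta_j)$ and $-\log(1-\kappa\theta_k)$. Then
\[
\mathbb{E}f_t(\theta)=1+\kappa^2\psi(\theta),\qquad\text{where }\psi(\theta)=-\mathbb{E}[\theta_j\theta_k].
\]
The function $\psi$ is multilinear, so its maximum on $\Theta$ is reached at a vertex. In the second case, we thus have $\psi\leq2s-1$ on $\Theta$.

In the first case, there is an $x\in\{-1,1\}^d$ with $\psi(x)\geq2s-1+2\delta$. The uniform prior $\pi$ on $\{x,-x\}$ satisfies $\pi(f_t)=1-\kappa^2x_jx_k$, so $\mathbb{E}\mathcal{L}_t(\pi)\leq-\kappa^2\psi(x)+\kappa^4$. On the other hand, $\pi_t$ is independent of task $t$, and $-\log u\geq1-u$ gives $\mathbb{E}\mathcal{L}_t(\pi_t)\geq-\kappa^2\,\mathbb{E}\pi_t(\psi)$. If the rule has the stated guarantee, then
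\[
\frac1T\sum_{t=1}^T\mathbb{E}\pi_t(\psi)\geq2s-1+2\delta-\kappa^2-\frac{c\,d^c}{\kappa^2T^{1/c}}\geq2s-1+\delta
\]
for some $T$ polynomial in $d$. Draw $t$ uniformly, and then $\theta$ from $\pi_t$. Since $\psi\leq1$, the event $\psi(\theta)>2s-1$ has probability at least $\delta$ in the first case. It is impossible in the second case. This gives ${\rm NP}={\rm RP}$. $\square$

\medskip

\noindent{\it Proof of Theorem~\ref{thm:rate}:} the rates in $H$ are admissible by Lemma~\ref{lemma:surrogate}. Let $\eta'$ be the smallest element of $H$ such that $\eta'\geq\eta$. For any distribution $\rho_t$, the same lemma and the Donsker--Varadhan inequality give
\[
\eta'\bigl(\hat{L}_t-\rho_t(L_t)\bigr)-\eta'^2\rho_t(V_t)\leq\rho_t\bigl(\log P_t^{\eta'}\bigr)\leq\mathcal{K}(\rho_t,\pi)+\log\pi(P_t^{\eta'}).
\]
Sum over $t$, apply Proposition~\ref{prop:AMMS}, and divide by $\eta'$:
\[
\sum_{t=1}^T\bigl(\hat{L}_t-\rho_t(L_t)\bigr)\leq\eta'\sum_{t=1}^T\rho_t(V_t)+\frac{\sum_t\mathcal{K}(\rho_t,\pi)+A_T-1}{\eta'}.
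\]
The last term can only increase when $\eta'$ is replaced by $\eta$. For the other term, $\eta'-\eta\leq1/(2BnT)$ and $V_t\leq nB^2$, so this replacement costs at most $B/2\leq1/\eta$. $\square$

\section{Conclusion}

We showed that, for exp-concave losses, one can compete with all priors on a convex body at a logarithmic cost in the number of tasks, and in polynomial time when the tasks have bounded length. The learner achieves this by tuning finitely many moments. Minimizing the regret bound of EWA over actual priors is provably harder, both statistically and computationally.

Some questions remain. Our upper and lower bounds on $\mathcal{R}_T$ differ by a factor $2$ in the leading term. For long tasks, or on bodies other than the simplex, our efficient strategies may need many more tasks than the threshold $T^*$ of Theorem~\ref{thm:threshold}. Finally, we do not know whether EWA on the original losses can reach a logarithmic meta-regret when its prior is chosen by a criterion other than~\eqref{eq:proper}.

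\end{document}
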